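\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,natbib}
\usepackage[margin=20mm]{geometry}
\newtheorem{Theo}{Theorem}
\newtheorem{Lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{Cond}{Condition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\mcr}{\mathscr}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\DeclareMathOperator{\dg}{dg}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\Gr}{Gr}

\begin{document}

\title{What Does Functional Multiple-Set Canonical Correlation Analysis Discard?\\ Recovering the Covariance from the Retained Components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Population functional multiple-set canonical correlation analysis (P-FMCCA) retains the components whose criterion values exceed one.
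We ask whether these components determine the cross-covariances, assuming a Hilbert--Schmidt cross-correlation operator and, unless stated otherwise, known marginal covariances.
For $P=2$ sets they always do, but for $P\ge3$ they need not.
An explicit formula recovers the cross-correlation operator with relative Hilbert--Schmidt error at most $(P-1)/(P+1)$.
No rule has a smaller worst-case error if $P=3$ or $P\ge5$ and each set has dimension at least four.
For three sets, only a cyclic skew-symmetric part of the dependence can be lost.
In finite dimensions, we determine the dimension of the ambiguity for almost every population.
For almost every population of $P\ge4$ sets of dimension $d$, nothing is lost exactly when the number $n$ of discarded components satisfies $n(n+1)\le Pd(d+1)$.
Infinite-dimensional populations behave differently.
Fix $P\ge3$, injective marginal covariance operators, and any infinite set of indices.
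For a Baire-generic population satisfying a summability condition that guarantees weight functions, the components with these indices alone determine the covariance operator.
For $P\ge4$, they do so even when the marginal covariances are unknown.
\end{abstract}

\noindent Keywords: Functional data analysis; Multiple-set canonical correlation analysis; Canonical decomposition; Identifiability; Homogeneity analysis; Ledermann bound

\section{Introduction}

When several curves are recorded on each subject, their linear dependence is described by one cross-covariance operator for every pair of variables.
Canonical analysis replaces these operators by a list of criterion values and weight functions.
To interpret such a list, one should know whether different patterns of dependence can produce it.

Canonical correlation analysis \citep{Hot} was extended to more than two sets by \citet{Hor}, \citet{Car} and \citet{Ket}.
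For two processes, \citet{He} gave existence conditions and a canonical decomposition.
For several processes, \citet{Hw} proposed a method based on basis expansions, and \citet{YT} constructed its population version, P-FMCCA.
Their components come from the spectrum of a cross-correlation operator $R$ with zero diagonal blocks.
They retain the positive eigenvalues, which correspond to criterion values above the baseline one, and build their canonical decomposition from these alone.

With two sets, this loses nothing, because each negative eigenpair is a reflection of a positive one.
With three or more sets, there is no such symmetry.
The purpose of this paper is to answer the resulting question: \emph{do the retained components determine the discarded ones, and if not, how much is lost?}

We are not aware of an earlier treatment of this question, even for ordinary multivariate data.
The closest quantitative result is the inequality of \citet{AL}, refined for graphs by \citet{CSZ}.
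It bounds the relative error of replacing $R$ by its positive part by $\sqrt{1-1/P}$.
Recovery of structured matrices from eigenvectors has been studied for graphs \citep{DER,Seg} and for local Hamiltonians \citep{QR}.
Generic identification in factor analysis is governed by the bound of \citet{Led}; see \citet{Sha} and \citet{BtB}.
Our finite-dimensional analysis uses the count of quadrics containing generic subspaces due to \citet{CCG}.

We obtain four results, with the marginal covariances taken as known.
First, an explicit reconstruction has relative error at most $(P-1)/(P+1)$, and this is minimax for $P=3$ and $P\ge5$ when each set has dimension at least four.
Second, for three sets, the ambiguity is a skew-symmetric form.
For nondegenerate populations of finite rank, its dimension can be read off from the homogeneity analysis of the truncated canonical representation.
Third, we determine the dimension of the ambiguity for almost every finite-dimensional population.
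For $P\ge4$ sets of equal and large dimension, the largest fraction of components that can be discarded without loss is approximately $1/\sqrt P$.
Fourth, for $P\ge3$ and injective marginal covariances, any prescribed infinite subsequence of components determines a Baire-generic population satisfying Condition~\ref{c2} below.
For $P\ge4$, it also determines the marginal covariances.

Section~\ref{s2} formulates the problem, and Section~\ref{s3} treats approximate recovery.
Section~\ref{s4} concerns three sets.
Section~\ref{s5} compares finite and infinite dimensions, and Section~\ref{s6} lists what remains open.
Theorems are proved in the Appendix, and lemmas and propositions in the Supplementary Materials at the end.

\section{Population formulation of the identification problem}\label{s2}

\subsection{Notation and data structure}

Let $X=(X_1,\dots,X_P)^\top$, $P\ge2$, consist of nonzero, centered, mean-square continuous processes on a compact interval.
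Let $V=(V_{pq})$ be its covariance operator on $L_2^P$, and let $W$ be the block-diagonal part of $V$.
Regard $\HH_p=(\ker V_{pp})^\perp$ as a subspace of $L_2^P$, and put $d_p=\dim\HH_p\le\infty$ and $\HH=\bigoplus_p\HH_p$.
The Karhunen--Lo\`eve (KL) eigenfunctions $e_{pi}$ form an orthonormal basis of $\HH_p$, with eigenvalues $\zeta_{pi}>0$ and scores $\xi_{pi}$.

Operators act on the real Hilbert space $\HH$.
For operators, $\|\cdot\|$ and $\lan\cdot,\cdot\ran$ are the Hilbert--Schmidt norm and inner product, and $\|\cdot\|_{op}$ is the operator norm.
We write $\Pi_E$ for the orthogonal projection onto $E$, $Q_p=\Pi_{\HH_p}$, and $\dg A=\sum_pQ_pAQ_p$.
A bounded self-adjoint operator $A$ is \emph{hollow} if $\dg A=0$.
Its positive and negative parts are denoted by $A_+$ and $A_-$, so that $A=A_+-A_-$.
The following conditions are those of \citet{YT}.

\begin{Cond}\label{c1}
For $p\ne q$, $\sum_{i,j}\Corr(\xi_{pi},\xi_{qj})^2<\infty$.
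\end{Cond}

\begin{Cond}\label{c2}
For $p\ne q$, $\sum_{i,j}\zeta_{pi}^{-1}\Corr(\xi_{pi},\xi_{qj})^2<\infty$.
\end{Cond}

Condition~\ref{c1} is assumed throughout.
It provides a hollow Hilbert--Schmidt operator $R$ with $\lan e_{pi},Re_{qj}\ran=\Corr(\xi_{pi},\xi_{qj})$ for $p\ne q$, and $V=W^{1/2}(I+R)W^{1/2}$.
We fix $W$ and call the elements of
\[
\mcr R=\{R: R\text{ is hollow and Hilbert--Schmidt},\ R\ge-I\}
\]
\emph{populations}.
Each of them is realized by jointly Gaussian KL scores.

\subsection{Retained components}

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the $r\le\infty$ positive eigenvalues of $R$.
Let $v_k$ be corresponding orthonormal eigenfunctions, with closed span $E_+$.
Under Condition~\ref{c2}, Theorem~1 of \citet{YT} shows that the P-FMCCA components are
\[
\rho_k=1+\lambda_k,\qquad \alpha_k=W^{-1/2}v_k,\qquad \eta_k=\lan\alpha_k,X\ran .
\]
They satisfy $V\alpha_k=\rho_kW\alpha_k$ and $\lan\alpha_k,W\alpha_k\ran=1$, and the $\eta_k$ are uncorrelated with variances $\rho_k$.
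The truncated canonical representation is $X_{(K)}=\sum_{k\le K}\eta_kW\alpha_k$.

Given $W$, knowing all pairs $(\rho_k,\alpha_k)$ amounts to knowing $R_+$, up to the choice of bases in eigenspaces.
We therefore study
\[
\mcr F(R)=\{R'\in\mcr R:R'_+=R_+\},
\]
which is defined under Condition~\ref{c1} alone.
We call $R$ \emph{identified} if $\mcr F(R)=\{R\}$.
For a closed subspace $E$, put
\[
F(E)=\bigoplus_p\overline{Q_pE},\qquad \mcr N(E)=\{\Delta\text{ hollow}:\Delta E=0\},
\]
and let $\mcr N_0(E)$ consist of the members of $\mcr N(E)$ that vanish on $F(E)^\perp$.
When $r<\infty$, we call $R$ \emph{nondegenerate} if neither $0$ nor $-1$ is an eigenvalue of its restriction to $F(E_+)$.

\begin{prop}\label{p1}
Let $R\in\mcr R$.
\begin{itemize}
\item[(a)] $\mcr F(R)$ is a convex subset of $R+\mcr N_0(E_+)$, and its members vanish on $F(E_+)^\perp$.
\item[(b)] If $r<\infty$ and $R$ is nondegenerate, then $\dim\mcr F(R)=\dim\mcr N_0(E_+)$.
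\item[(c)] If $P=2$, then $R$ is identified.
\end{itemize}
\end{prop}

Part (c) is classical. It already fails for three sets.

\begin{example}\label{ex1}
Consider three processes on $[0,2\pi]$, with indices taken modulo three, such that
\[
\Cov(X_p(s),X_p(t))=\cos(s-t),\qquad \Cov(X_p(s),X_{p+1}(t))=a\cos(s-t)+b\sin(s-t).
\]
Identifying each $\HH_p$ with $\mathbb C$ makes $R$ the Hermitian circulant matrix with $R_{p,p+1}=a+ib$.
Its eigenvalues are $2a$ and $-a\pm\sqrt3\,b$, and its eigenvectors do not depend on $(a,b)$.
For fixed $0<a\le1/2$, all values $|b|\le a/\sqrt3$ therefore give populations with the same $R_+$.
The phase lag $\arctan(b/a)$ between consecutive processes ranges over $[-\pi/6,\pi/6]$.
The retained components do not even reveal which process leads.
\end{example}

\section{Optimal recovery from the retained components}\label{s3}

The operator $R_+$ has nonzero diagonal blocks, although those of $R$ are known to vanish.
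We delete them and rescale:
\begin{equation}\label{hat}
\hat R=\frac{\|R_+\|^2}{\|R_+-\dg R_+\|^2}\,(R_+-\dg R_+).
\end{equation}
We compare this rule with the minimax relative error
\[
\varepsilon^*=\inf_\Phi\ \sup_{R\in\mcr R\setminus\{0\}}\frac{\|R-\Phi(R_+)\|}{\|R\|},
\]
where $\Phi$ ranges over all maps into the Hilbert--Schmidt operators.

\begin{Theo}\label{t1}
The following assertions hold.
\begin{itemize}
\item[(a)] For every nonzero $R\in\mcr R$, the operator \eqref{hat} is well-defined and
\[
\|R-\hat R\|\le\frac{P-1}{P+1}\,\|R\|.
\]
\item[(b)] Suppose that $4\le d_p\le\infty$ for all $p$.
If $P=3$ or $P\ge5$, then $\varepsilon^*=(P-1)/(P+1)$.
If $P=4$, then $0.591<\sqrt{7/20}\le\varepsilon^*\le0.6$.
The same holds when the supremum is restricted to populations satisfying Condition~\ref{c2}.
\end{itemize}
\end{Theo}

\begin{Rem}
The proof shows that $\hat R$ is orthogonal to $R-\hat R$.
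Thus, $\hat R$ accounts for at least the fraction $4P/(P+1)^2$ of $\|R\|^2$, whereas the bound of \citet{AL} guarantees $1/P$ for $R_+$.
For three sets, these fractions are $3/4$ and $1/3$.
Part (a) uses the same estimate for positive block matrices as their proof.
\end{Rem}

\section{Three sets and the relationship to homogeneity analysis}\label{s4}

For three sets, every ambiguity has the cyclic form seen in Example~\ref{ex1}.
To state this, define
\[
C(E)=\Pi_E\HH_1\cap\Pi_E\HH_2\cap\Pi_E\HH_3 .
\]
Recall that functional homogeneity analysis (FHOMALS) of a process $Y$ seeks linear scores $f$ of unit variance that minimize the loss $\sum_p\mathbb E[(f-\lan\beta_p,Y_p\ran)^2]$ over $f$ and the $\beta_p$ \citep[Section~5]{YT}.

\begin{Theo}\label{t2}
Let $P=3$, $R\in\mcr R$ and $m=\dim C(E_+)\le\infty$.
\begin{itemize}
\item[(a)] For each $R'\in\mcr F(R)$, there is a skew-adjoint operator $\Omega$ on $E_+$, with range in $C(E_+)$, such that
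\[
\lan Q_pu,(R'-R)Q_{p+1}v\ran=\lan u,\Omega v\ran\qquad(u,v\in E_+,\ p\bmod3).
\]
The operator $\Omega$ determines $R'$. In particular, $R$ is identified if $m\le1$.
\item[(b)] If $r<\infty$ and $R$ is nondegenerate, then $\dim\mcr F(R)=\binom m2$.
\item[(c)] If $r<\infty$ and Condition~\ref{c2} holds, then $m$ is the maximal number of uncorrelated FHOMALS scores of $X_{(r)}$ with zero loss.
\end{itemize}
\end{Theo}

\begin{Rem}
Under Condition~\ref{c2}, the setwise scores $\eta_{kp}=\lan Q_p\alpha_k,X\ran$ satisfy $\Cov(\eta_{kp},\eta_{lq})=\lan Q_pv_k,RQ_qv_l\ran$ for $p\ne q$.
By (a), the sums $\Cov(\eta_{kp},\eta_{lq})+\Cov(\eta_{lp},\eta_{kq})$ are always determined by the retained components when $P=3$.
Under the assumptions of (b) and (c), identification fails exactly when $X_{(r)}$ has at least two uncorrelated, perfectly homogeneous scores.
\end{Rem}

\section{Generic identification}\label{s5}

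\subsection{Finite-dimensional populations}

In this subsection, $P\ge3$ and $N=\sum_pd_p<\infty$.
The set $\mcr R$ has nonempty interior in the vector space $\mcr H$ of hollow matrices, and ``almost every'' refers to Lebesgue measure on $\mcr H$.
Let $\Gr(K,N)$ be the Grassmannian of $K$-dimensional subspaces of $\HH$.
Let $h(n)$ be the dimension of the space of quadratic forms on $\mathbb R^n$ that vanish on $P$ generic subspaces of dimensions $\min(d_p,n)$.

This number was computed, over $\mathbb C$, by \citet[Theorem~4.3]{CCG}.
We need only their Theorem~3.2, which in vector-space terms states that
\begin{equation}\label{ccg}
h(n)=\left\{\binom{n+1}2-\sum_p\binom{d_p+1}2\right\}_+\qquad\text{if }d_p+d_q\le n\text{ for all }p\ne q.
\end{equation}

\begin{prop}\label{p2}
Let $0<K<N$ and $n=N-K$.
\begin{itemize}
\item[(a)] $\dim\mcr N(E)\ge h(n)$ for all $E\in\Gr(K,N)$, with equality outside a proper algebraic subset.
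\item[(b)] If $P=3$ and $K\ge\max_pd_p$, then $h(n)=\binom{(n-K)_+}2$.
\item[(c)] If $P\ge4$ and all $d_p=d$, then $h(n)=\{\binom{n+1}2-P\binom{d+1}2\}_+$.
\end{itemize}
\end{prop}

Proposition~\ref{p2} does not settle our question, since eigenspaces of hollow matrices need not be generic subspaces.
For example, with two sets, $E_+$ is always the graph of an isometry.
The main step in the next theorem is to show that no such constraint persists when $P\ge3$ and $\max_pd_p\le N/2$.

\begin{Theo}\label{t3}
Let $P\ge3$ and $N<\infty$. If $\max_pd_p\ge N/2$, then almost every $R\in\mcr R$ is identified.
If $\max_pd_p\le N/2$, then almost every $R\in\mcr R$ has the following properties, where $n=N-r$ is the number of discarded components.
\begin{itemize}
\item[(a)] $\dim\mcr F(R)=h(n)$. More generally, for any $K$ eigenpairs of $R$, $0<K<N$, the populations that share these eigenpairs form a convex set of dimension $h(N-K)$.
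\item[(b)] If $P=3$, then $\dim\mcr F(R)=\binom{(n-r)_+}2$. Hence, $R$ is identified if and only if $n\le r+1$.
\item[(c)] If $P\ge4$ and all $d_p=d$, then $R$ is identified if and only if
\begin{equation}\label{thr}
n(n+1)\le Pd(d+1).
\end{equation}
\end{itemize}
\end{Theo}

\begin{example}
Let $d=10$.
For $P=3,4,5,9$, the largest numbers of components that can be discarded without loss are $15$ of $30$, $20$ of $40$, $22$ of $50$, and $30$ of $90$, respectively.
Both sides of these thresholds occur on open sets.
Indeed, every traceless symmetric matrix is orthogonally similar to one with zero diagonal.
Direct sums of $d$ small nonsingular matrices of this kind, each of order $P$, realize every $n$ from $d$ to $(P-1)d$.
\end{example}

\begin{Rem}[Relation to the Ledermann bound]
For $d=1$, \eqref{thr} reads $(P-r)^2\le P+r$.
This is the inequality of \citet{Led} for $r$ factors, with its direction reversed.
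For fixed $P\ge4$ and $d\to\infty$, the critical value of $n/N$ tends to $1/\sqrt P$.
\end{Rem}

\subsection{Infinite-dimensional populations}

Theorem~\ref{t3} might suggest that a fixed proportion of the components is always needed.
This is false for functional data.
Let $\mcr R_W$ be the set of populations satisfying Condition~\ref{c2}, with the metric $\|W^{-1/2}(R-R')\|$.
In the KL basis, it is a closed subset of a weighted $\ell^2$ space, and hence complete.
Convergence in this metric implies Hilbert--Schmidt convergence.

\begin{Theo}\label{t4}
Let $P\ge3$, assume that every $V_{pp}$ is injective on $L_2$, and fix an infinite set $S\subset\mathbb N$.
There is a dense $G_\delta$ set $\mcr G_S\subset\mcr R_W$ whose members have infinitely many positive eigenvalues, all simple, and the following properties.
\begin{itemize}
\item[(a)] If a covariance operator $V'$ satisfies $\dg V'=W$ and $V'\alpha_k=\rho_kW\alpha_k$ for all $k\in S$, then $V'=V$. In particular, $R$ is identified.
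\item[(b)] Let $P\ge4$, let $V'$ be any covariance operator on $L_2^P$, and put $W'=\dg V'$.
If $V'\alpha_k=\rho_kW'\alpha_k$ and $\lan\alpha_k,W'\alpha_k\ran=1$ for all $k\in S$, then $V'=V$.
\end{itemize}
The populations that are not identified are also dense in $\mcr R_W$.
\end{Theo}

For example, in a generic population of four processes, the criterion values and weight functions numbered $10,100,1000,\dots$ determine all marginal and cross-covariances.
In particular, they determine the leading component.

\begin{Rem}
The assumptions on $P$ and $S$ are needed.
For $P=2$, a simple positive eigenvalue and its reflection can be moved slightly toward zero without changing any other eigenpair.
For finite $S$, take $K\ge\max S$ with $\lambda_K>\lambda_{K+1}$.
Choose nonzero finite combinations $x\in\HH_1$ and $y\in\HH_2$ of KL eigenfunctions that are orthogonal to $v_1,\dots,v_K$ and to $\ker(I+R)$.
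Adding a small multiple of $x\otimes y+y\otimes x$ to $R$ then preserves the first $K$ components.
\end{Rem}

\begin{Rem}
Exact recovery is not uniformly stable.
Two distinct members of $\mcr R_W$ with the same positive part can both be approximated from $\mcr G_S$.
Since $R\mapsto R_+$ is continuous, its inverse on $\mcr G_S$ is not uniformly continuous in the Hilbert--Schmidt norm.
\end{Rem}

\section{Concluding Remarks}\label{s6}

With three or more sets, the baseline rule of P-FMCCA can lose information about dependence.
The loss is bounded by Theorem~\ref{t1} and has a cyclic form for three sets.
For almost every finite-dimensional population, it is decided by the dimensions of the sets and the number of discarded components.
In the generic infinite-dimensional setting of Theorem~\ref{t4}, the retained components are highly redundant.

Several questions remain.
First, the minimax constant for $P=4$ is located only between $0.591$ and $0.6$.
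Second, we do not know whether Theorem~\ref{t4}(b) holds for $P=3$.
Third, Theorem~\ref{t4} concerns Baire category, so it does not give the probability of identification under a prior.
Finally, all results concern exact components, and sampling error is not considered.

\appendix
\section{Proofs of Theorems}

\subsection{Proof of Theorem~\ref{t1}}

(a) Put $Y=R_+$, $Z=R_-$ and $D=\dg Y=\dg Z$.
For every $u$, we have $\|Z^{1/2}u\|^2\le P\sum_p\|Z^{1/2}Q_pu\|^2$.
Thus $0\le Z\le PD$, and
\[
\|Z\|^2\le P\lan Z,D\ran=P\|D\|^2 .
\]
In particular, $Y\ne0$.
Since $R$ is hollow, $\lan R,Y-D\ran=\|Y\|^2>0$.
Hence $Y-D\ne0$, and $\hat R$ is the orthogonal projection of $R$ onto the line spanned by $Y-D$.

Let $t=\|D\|^2/\|Y\|^2$.
Then $\|Y-D\|^2=(1-t)\|Y\|^2$, so that
\[
\|\hat R\|^2=\frac{\|Y\|^2}{1-t},\qquad \|R\|^2=\|Y\|^2+\|Z\|^2\le(1+Pt)\|Y\|^2 .
\]
The arithmetic--geometric mean inequality gives $(P-Pt)(1+Pt)\le(P+1)^2/4$.
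Therefore,
\[
\frac{\|R-\hat R\|^2}{\|R\|^2}=1-\frac{\|\hat R\|^2}{\|R\|^2}\le1-\frac{4P}{(P+1)^2}=\left(\frac{P-1}{P+1}\right)^2 .
\]

\noindent(b) The upper bounds follow from (a).
For the lower bounds, we construct a random population with a nonrandom positive part.
Suppose that $M_1,\dots,M_P$ are fixed orthogonal projections on $\mathbb R^2$, and that $G_1,\dots,G_P$ are random orthogonal projections, with
\[
\sum_jM_j=\frac{P+1}2I,\qquad G_j\le M_j,\qquad\sum_jG_j=I .
\]
The matrices $A_j=\frac2{P-1}(I-M_j)-G_j$ sum to zero, satisfy $A_j\ge-I$, and have positive parts $\frac2{P-1}(I-M_j)$.
Let $f_1,\dots,f_P$ be the orthonormal Fourier basis of $\mathbb C^P$, and form the sum of Kronecker products
\[
R=\sum_jf_jf_j^*\otimes A_j\quad\text{on }(\mathbb C^2)^P .
\]
Its diagonal blocks equal $P^{-1}\sum_jA_j=0$.
Identify the $p$th copy of $\mathbb C^2=\mathbb R^4$ with the span of $e_{p1},\dots,e_{p4}$, and extend $R$ by zero.
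Then $R\in\mcr R$, Condition~\ref{c2} holds, and $R_+$ is nonrandom.
With $\tau=\frac12\tr$,
\[
\|R\|^2=4\sum_j\tau(A_j^2)=4\,\frac{P+1}{P-1},\qquad
\mathbb E\|R-\mathbb ER\|^2=4\Big\{1-\sum_j\tau\big((\mathbb EG_j)^2\big)\Big\}.
\]
Since $\mathbb E\|R-\Phi(R_+)\|^2\ge\mathbb E\|R-\mathbb ER\|^2$ for every $\Phi$,
\begin{equation}\label{low}
(\varepsilon^*)^2\ge\frac{P-1}{P+1}\Big\{1-\sum_j\tau\big((\mathbb EG_j)^2\big)\Big\}.
\end{equation}
If $\mathbb EG_j=cM_j$ for all $j$, where $c=2/(P+1)$, the right-hand side equals $(P-1)^2/(P+1)^2$.
In the following constructions, all $G_j$ that are not mentioned are zero.

For odd $P$, let $(P+1)/2$ of the $M_j$ be $I$ and the others zero.
Choose $J$ uniformly among the indices with $M_j=I$, and put $G_J=I$.
Then $\mathbb EG_j=cM_j$.

For even $P\ge4$, let $M_1,M_2,M_3$ project onto three lines at mutual angles $\pi/3$, so that their sum is $\frac32I$.
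Let $P/2-1$ of the remaining $M_j$ be $I$ and the other $P/2-2$ be zero, and choose $J$ as before.
If $P\ge6$, then for each $i\le3$, with probability $c$, put $G_i=M_i$ and $G_J=I-M_i$.
With the remaining probability $1-3c>0$, put $G_J=I$.
These choices are independent of $J$.
We have $\mathbb EG_i=cM_i$ for $i\le3$, and, whenever $M_j=I$,
\[
\mathbb EG_j=\frac{1-3c/2}{P/2-1}\,I=cI .
\]
If $P=4$, choose $i\le3$ uniformly and put $G_i=M_i$ and $G_4=I-M_i$.
Then $\sum_j\tau((\mathbb EG_j)^2)=\frac16+\frac14$, and \eqref{low} gives $(\varepsilon^*)^2\ge7/20$. \qed

\subsection{Proof of Theorem~\ref{t2}}

We use the following lemma, proved in Section~\ref{pl1}.

\begin{Lemm}\label{l1}
Let $P=3$, and let $E\subset\HH$ be a closed subspace.
For $\Delta\in\mcr N_0(E)$, the operator $\Omega=\Pi_EQ_p\Delta Q_{p+1}|_E$ does not depend on $p$, is skew-adjoint, and has range in $C(E)$.
The map $\Delta\mapsto\Omega$ is injective.
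If $m=\dim C(E)<\infty$, then $\dim\mcr N_0(E)=\binom m2$.
\end{Lemm}

Parts (a) and (b) follow from Lemma~\ref{l1} and Proposition~\ref{p1}.

For (c), the map $\iota(u)=\sum_{k\le r}\lan u,v_k\ran\eta_k$ is injective on $E_+$.
Since $X_{(r)}=\sum_k\eta_kW^{1/2}v_k$, we have
\[
\lan\beta,X_{(r)}\ran=\iota(\Pi_{E_+}W^{1/2}\beta).
\]
The space $W^{1/2}\HH_p$ is dense in $\HH_p$, and $E_+$ is finite-dimensional.
Hence the linear scores of the $p$th coordinate of $X_{(r)}$ form exactly the space $\iota(\Pi_{E_+}\HH_p)$.
A score has zero loss if and only if it belongs to all three of these spaces.
Their intersection is $\iota(C(E_+))$, which has dimension $m$. \qed

\subsection{Proof of Theorem~\ref{t3}}

The next lemma is proved in Section~\ref{pl2}.

\begin{Lemm}\label{l2}
Let $P\ge3$, $N<\infty$ and $\max_pd_p\le N/2$.
\begin{itemize}
\item[(1)] Almost every $R\in\mcr H$ has $N$ distinct nonzero eigenvalues.
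\item[(2)] If $0<K<N$ and $\mathcal Z$ is a proper algebraic subset of $\Gr(K,N)$, then almost every $R\in\mcr H$ has no invariant subspace belonging to $\mathcal Z$.
\end{itemize}
\end{Lemm}

First suppose that, say, $d_1\ge N/2$.
For almost every $R$, we have $R\HH_1=\HH_1^\perp$.
Let $x\in E_+^\perp\cap\HH_1^\perp$, and write $x=Ry$ with $y\in\HH_1$.
Then $R_+y=\Pi_{E_+}x=0$, and so $0=\lan y,Ry\ran=-\lan y,R_-y\ran$.
Thus $R_-y=0$ and $x=0$, which proves that $E_++\HH_1=\HH$.
Any $\Delta\in\mcr N(E_+)$ annihilates $E_+$ and has $Q_1\Delta Q_1=0$, so it is zero.
By Proposition~\ref{p1}(a), $R$ is identified.

Now let $\max_pd_p\le N/2$.
Apply Lemma~\ref{l2} to the exceptional sets of Proposition~\ref{p2}(a), for each $K$.
For almost every $R\in\mcr R$, the eigenvalues are simple and different from $0$ and $-1$, and every invariant subspace $E$ of dimension $K$ satisfies $\dim\mcr N(E)=h(N-K)$.
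The populations that agree with $R$ on $E$ form the set $(R+\mcr N(E))\cap\mcr R$.
It has the same dimension, because $R$ is an interior point of $\mcr R$.

Since $R$ is nonsingular, Proposition~\ref{p1}(a) gives $F(E_+)=\HH$.
Hence $R$ is nondegenerate, $\mcr N_0(E_+)=\mcr N(E_+)$, and $r\ge\max_pd_p$.
Also $r<N$, because $\tr R=0$.
Proposition~\ref{p1}(b) completes the proof of (a).
Parts (b) and (c) follow from Proposition~\ref{p2}. \qed

\subsection{Proof of Theorem~\ref{t4}}

Here $\HH=L_2^P$.
Let $\HH^{(d)}$ be the span of the $e_{pi}$ with $i\le d$, and let $\Pi_d$ be the projection onto it.
It commutes with $W$ and every $Q_p$.
Let $\mcr T$ be the space of hollow operators if $P=3$, and of all bounded self-adjoint operators if $P\ge4$.

\medskip\noindent\emph{Step 1: A sequence of open sets.}
If $r\ge L$ and $\lambda_1,\dots,\lambda_L$ are simple, define the seminorm
\[
\sigma_{R,L}(\Theta)=\sum_{k\in S,\,k\le L}\Big\{\|\Theta\alpha_k-\rho_k(\dg\Theta)\alpha_k\|+|\lan\alpha_k,(\dg\Theta)\alpha_k\ran|\Big\}.
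\]
Let $\mcr U_j$ consist of those $R\in\mcr R_W$ for which there are $L\ge j$ as above, $c<\infty$ and $0\le\epsilon<1/j$ such that
\begin{equation}\label{cert}
\|\Pi_j\Theta\Pi_j\|_{op}\le\epsilon\|\Theta\|_{op}+c\,\sigma_{R,L}(\Theta)\qquad\text{for all }\Theta\in\mcr T .
\end{equation}
Near such an $R$, the first $L$ eigenvalues remain positive and simple.
They and, up to sign, their eigenfunctions depend continuously on $R$.
So does $\alpha_k=\lambda_k^{-1}(W^{-1/2}R)v_k$, by the choice of metric.
Thus $|\sigma_{R',L}(\Theta)-\sigma_{R,L}(\Theta)|\le o(1)\|\Theta\|_{op}$ as $R'\to R$, uniformly in $\Theta$.
Hence $\mcr U_j$ is open.

\medskip\noindent\emph{Step 2: A small perturbation with many positive eigenvalues.}
To prove that $\mcr U_j$ is dense, it suffices to approximate a population $R_0$ that is supported on some $\HH^{(d_0)}$, $d_0\ge j$, and has neither $0$ nor $-1$ as an eigenvalue there.
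Such populations are dense: compress by $\Pi_{d_0}$, multiply by a number slightly below one, and use Lemma~\ref{l2}(1).
Let $r_0$ be the number of positive eigenvalues of $R_0$.

For a positive integer $\ell$, put
\[
d=d_0+\ell,\qquad K=(P-1)\ell,\qquad n=Pd-K=Pd_0+\ell .
\]
We apply Proposition~\ref{p2} in $\HH^{(d)}$.
As $\ell\to\infty$, we have $n/d\to1$ and $K/d\to P-1$.
We can therefore fix $\ell$ such that $h(n)=0$ and, if $P\ge4$, also $h(K)=\binom{K+1}2-P\binom{d+1}2$.
Every $K$-dimensional $E\subset\HH^{(d)}$ outside a proper algebraic subset then has the following properties, for operators on $\HH^{(d)}$.
\begin{itemize}
\item[(i)] $\mcr N(E)=\{0\}$.
\item[(ii)] If $P\ge4$, a symmetric block-diagonal $D$ with $\Pi_ED\Pi_E=0$ is zero.
\end{itemize}
To see (ii), restrict $\dg$ to the symmetric operators supported on $E$.
Its kernel $\mcr N(E^\perp)$ has dimension $h(K)$, so it maps onto the symmetric block-diagonal operators.
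Thus $D=\dg A$ with $A$ supported on $E$, and $\|D\|^2=\lan D,A\ran=0$.

On $\HH^{(d)}\ominus\HH^{(d_0)}$, let $G=(I_P-\mathbf1\mathbf1^\top)\otimes I_\ell$.
This hollow operator has the eigenvalue $1$ with multiplicity $K$ and the eigenvalue $1-P$ with multiplicity $\ell$.
Let $t>0$ be small.
By Lemma~\ref{l2}, there is a hollow $R_1$ on $\HH^{(d)}$ with simple spectrum and $\|R_1-R_0-tG\|_{op}<t/2$, all of whose $K$-dimensional invariant subspaces satisfy (i) and (ii).
Its positive eigenvalues consist of $r_0$ values above $2t$ and $K$ values $\nu_1>\dots>\nu_K$ in $(t/2,3t/2)$.
Let $E$ be the span of the eigenvectors for the $\nu_i$.

\medskip\noindent\emph{Step 3: Moving the indices into $S$.}
Fix $s_1<\dots<s_K$ in $S$, independently of $t$, with $s_1>\max(r_0,j)$.
Choose $s_1-r_0-1$ distinct numbers in $(\nu_1,2t)$, and $s_{i+1}-s_i-1$ distinct numbers in each $(\nu_{i+1},\nu_i)$.
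Call them $\mu_1,\dots,\mu_M$, where $M=s_K-r_0-K$, and put
\[
R_2=R_1+\sum_{i=1}^M\mu_i\,(e_{1,d+i}\otimes e_{2,d+i}+e_{2,d+i}\otimes e_{1,d+i}).
\]
This adds the eigenvalues $\pm\mu_i$ on a subspace orthogonal to $\HH^{(d)}$.
Hence $R_2$ has $L=s_K$ positive eigenvalues, all simple, and $\nu_i$ is the $s_i$th of them.
As $t\to0$, $R_2\to R_0$ within the fixed finite-dimensional space of operators on $\HH^{(d+M)}$.
In particular, $R_2\in\mcr R_W$ for small $t$.

We verify \eqref{cert} for $R_2$.
Let $\sigma'$ be the part of the sum $\sigma_{R_2,L}$ indexed by $s_1,\dots,s_K$.
The corresponding weight functions lie in $\HH^{(d)}$, so
\[
\sigma'(\Pi_d\Theta\Pi_d)\le\sigma_{R_2,L}(\Theta).
\]
Suppose that $\Theta\in\mcr T$ is supported on $\HH^{(d)}$ and that $\sigma'(\Theta)=0$.
Put $\Delta=W^{-1/2}\Theta W^{-1/2}$ on $\HH^{(d)}$ and $D=\dg\Delta$.
For $k,l\in\{s_1,\dots,s_K\}$, we have $\Delta v_k=\rho_kDv_k$ and $\lan v_k,Dv_k\ran=0$.
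The symmetry of $\Delta$ gives $(\rho_k-\rho_l)\lan v_l,Dv_k\ran=0$, and so $\Pi_ED\Pi_E=0$.
Then $D=0$, by (ii) if $P\ge4$ and by the definition of $\mcr T$ if $P=3$.
Thus $\Delta\in\mcr N(E)$, and $\Theta=0$ by (i).

It follows that $\sigma'$ is a norm on the finite-dimensional space $\Pi_d\mcr T\Pi_d$.
By equivalence of norms and $j\le d$, \eqref{cert} holds with $\epsilon=0$.
Hence $R_2\in\mcr U_j$, and $\mcr U_j$ is dense.

\medskip\noindent\emph{Step 4: Conclusion.}
By Baire's theorem, $\mcr G_S=\bigcap_j\mcr U_j$ is a dense $G_\delta$ set.
Its members have infinitely many positive eigenvalues, all simple.
Under the hypotheses of (a) or (b), $\Theta=V'-V$ belongs to $\mcr T$ and satisfies $\sigma_{R,L}(\Theta)=0$ for every $L$.
Hence $\|\Pi_j\Theta\Pi_j\|_{op}\le\|\Theta\|_{op}/j$ for all $j$.
The left-hand side tends to $\|\Theta\|_{op}$, so $\Theta=0$.

Finally, add to $R_0$ a copy of the operator in Example~\ref{ex1}, with small $a$, on the vectors $e_{p,d_0+1},e_{p,d_0+2}$, $p\le3$.
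The resulting populations approximate $R_0$ and are not identified. \qed

\clearpage
\renewcommand{\thesection}{S.\arabic{section}}\setcounter{section}{0}
\renewcommand{\theequation}{S.\arabic{equation}}\setcounter{equation}{0}
\begin{center}{\Large Supplementary Materials}\end{center}

\section{Proofs of Lemmas}

\subsection{Proof of Lemma~\ref{l1}}\label{pl1}

Put $\Omega_{pq}=\Pi_EQ_p\Delta Q_q|_E$.
This $3\times3$ array has zero diagonal.
Its row and column sums vanish, because $\Delta\Pi_E=0=\Pi_E\Delta$.
Therefore,
\[
\Omega_{12}=-\Omega_{13}=\Omega_{23}=-\Omega_{21}=\Omega_{31}=-\Omega_{32}=:\Omega .
\]
Since $\Omega_{21}=\Omega_{12}^*$, the operator $\Omega$ is skew-adjoint.
Its range lies in $\Pi_E\HH_p$ for each $p$.
If $\Omega=0$, the compression of $\Delta$ to $F(E)$ vanishes, and so $\Delta=0$.

Suppose that $C=C(E)$ has finite dimension $m$.
A skew-adjoint operator with range in $C$ vanishes on $E\ominus C$, and hence $\dim\mcr N_0(E)\le\binom m2$.
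Conversely, let $\Omega$ be skew-adjoint on $C$.
Because $\Pi_E$ vanishes on $\HH_p\ominus\overline{Q_pE}$, there are linear maps $A_p:C\to\overline{Q_pE}\subset\HH$ with $\Pi_EA_p=I_C$.
They satisfy $A_p^*v=\Pi_Cv$ for $v\in E$.
The operator
\[
\Delta=\sum_{p\bmod3}(A_p\Omega A_{p+1}^*-A_{p+1}\Omega A_p^*)
\]
is hollow and vanishes on $F(E)^\perp$.
For $v\in E$, we have $\Delta v=\sum_p(A_p-A_{p+1})\Omega\Pi_Cv=0$ and $\Pi_EQ_1\Delta Q_2v=\Omega\Pi_Cv$.
Thus every such $\Omega$ occurs. \qed

\subsection{Proof of Lemma~\ref{l2}}\label{pl2}

(1) The complete multipartite graph with parts of sizes $d_p$ has minimum degree at least $N/2$.
By Dirac's theorem, it has a Hamiltonian cycle.
Thus $\mcr H$ contains the adjacency matrices of a cycle and of a path on $N$ vertices.
The path has simple eigenvalues.
It is nonsingular for even $N$, and the cycle is nonsingular for odd $N$.
Hence the discriminant and the determinant are nonzero polynomials on $\mcr H$.

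\medskip\noindent(2) Put $n=N-K$, so that $\dim\mathcal Z<Kn$.
All sets below are semialgebraic.
We use the standard facts that projection does not increase dimension, and that dimensions add when all fibers have the same dimension \citep{BCR}.

\medskip\noindent\emph{Step 1: Reduction.}
A subspace $E$ is invariant under $R$ if and only if $R$ lies in the kernel of
\[
T_E:\mcr H\to\mathrm{Hom}(E,E^\perp),\qquad T_ER=\Pi_{E^\perp}R|_E .
\]
A map $B:E\to E^\perp$, extended by zero, is orthogonal to the range of $T_E$ exactly when $B+B^\top$ is block diagonal.
The matrices $B+B^\top$ are precisely the symmetric matrices that anticommute with $\Sigma_E=2\Pi_E-I$.
Let $\mcr D(E)$ be the space of symmetric block-diagonal matrices that anticommute with $\Sigma_E$.
Then
\[
\dim\ker T_E=\dim\mcr H-Kn+\dim\mcr D(E).
\]
Partitioning $\mathcal Z$ according to $\dim\mcr D(E)$ gives
\[
\dim\{(E,R):E\in\mathcal Z,\ T_ER=0\}=\dim\mcr H-Kn+\dim\{(E,D):E\in\mathcal Z,\ D\in\mcr D(E)\}.
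\]
It suffices to show that the last dimension is less than $Kn$.
This holds for the pairs with $D=0$.
We prove it for the set of all pairs with $E\in\Gr(K,N)$ and $0\ne D\in\mcr D(E)$.

\medskip\noindent\emph{Step 2: Counting pairs.}
The involution $\Sigma_E$ interchanges the eigenspaces of $D$ for opposite eigenvalues.
Thus the nonzero eigenvalues of $D$ are $\pm\mu_1,\dots,\pm\mu_t$, where $t\ge1$ and both $\mu_j$ and $-\mu_j$ have some multiplicity $m_j\ge1$.
Put $m=\sum_jm_j$.
Let $x_j,y_j,z\in\mathbb Z_{\ge0}^P$ list the multiplicities of $\mu_j,-\mu_j,0$ in the $P$ blocks.
There are finitely many such patterns, and we fix one.

Write $\mathbf d=(d_1,\dots,d_P)$, and let $|\cdot|$ be the Euclidean norm.
Choosing the $\mu_j$ and the eigenspaces in each block, we see that $D$ ranges over a set of dimension
\begin{equation}\label{dD}
t+\tfrac12\Big\{|\mathbf d|^2-|z|^2-\sum_j(|x_j|^2+|y_j|^2)\Big\}.
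\end{equation}
Given $D$, the matrix $\Sigma_E$ is specified by an isometry between each pair of opposite eigenspaces and by a $(K-m)$-dimensional subspace of $\ker D$.
Hence $E$ ranges over a set of dimension
\begin{equation}\label{dE}
\sum_j\binom{m_j}2+(K-m)(n-m).
\end{equation}
Let $\delta$ be $Kn$ minus the sum of \eqref{dD} and \eqref{dE}.
We must show that $\delta>0$.

For $u\in\mathbb R^P$, put $\bar u=\frac12\sum_pu_p$, and define the symmetric bilinear form
\[
g(u,w)=2\bar u\bar w-u^\top w=\sum_p(\bar u-u_p)w_p,\qquad g(u)=g(u,u).
\]
Let $w_j=x_j+y_j$ and $s=\sum_jw_j=\mathbf d-z$.
We have $Kn-(K-m)(n-m)=\bar{\mathbf d}^2-\bar z^2$ and $g(\mathbf d)-g(z)=2g(\mathbf d,s)-g(s)$.
Consequently,
\begin{equation}\label{del}
2\delta=g(\mathbf d,s)-g(s)+\sum_jc_j,\qquad c_j=g(\mathbf d,w_j)+|x_j|^2+|y_j|^2-m_j^2+m_j-2 .
\end{equation}

\medskip\noindent\emph{Step 3: Positivity.}
We claim that
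\begin{equation}\label{key}
g(\mathbf d,u)\ge\max\{0,g(u)\}\qquad\text{whenever }0\le u\le\mathbf d\text{ coordinatewise}.
\end{equation}
The linear function $g(\mathbf d,u)=\sum_p(N/2-d_p)u_p$ has nonnegative coefficients.
If $u_p\le\bar u$ for all $p$, then $g(\mathbf d,u)-g(u)=g(u,\mathbf d-u)\ge0$.
Otherwise, say, $\kappa=u_1-\sum_{p>1}u_p>0$.
Let $u'$ be obtained from $u$ by subtracting $\kappa$ from its first coordinate.
Then $u'_1=\bar u'$ and $u'_p\le\bar u'$ for all $p$, so
\[
g(u)=g(u')-\kappa^2/2\le g(\mathbf d,u')\le g(\mathbf d,u).
\]
This proves \eqref{key}.

If $m_j=1$, then $c_j=g(\mathbf d,w_j)$.
If $m_j\ge2$, then $|x_j|^2+|y_j|^2\ge\frac12|w_j|^2$ gives $c_j\ge g(\mathbf d,w_j)-\frac12g(w_j)$.
In both cases, \eqref{key} yields $c_j\ge\frac12g(\mathbf d,w_j)$.
By \eqref{del},
\[
2\delta\ge\{g(\mathbf d,s)-g(s)\}+\tfrac12g(\mathbf d,s).
\]
Both terms are nonnegative, so $\delta>0$ if $g(\mathbf d,s)>0$.
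If $g(\mathbf d,s)=0$, then $s$ is supported on the indices with $d_p=N/2$.
Since $P\ge3$, there is only one such index.
Then $g(s)=-2m^2<0$, and again $\delta>0$. \qed

\section{Proofs of propositions}

\subsection{Proof of Proposition~\ref{p1}}

(a) By uniqueness of the positive and negative parts, $\mcr F(R)$ consists of the operators $R_+-Z$ with $Z$ Hilbert--Schmidt and
\begin{equation}\label{Z}
0\le Z\le I,\qquad ZE_+=0,\qquad\dg Z=\dg R_+ .
\end{equation}
These conditions are convex.
If $x\in\HH_p\cap E_+^\perp$, then $R_+x=0$ and $\lan x,Zx\ran=\lan x,R_+x\ran=0$, so $Zx=0$.
Such vectors span $F(E_+)^\perp$.
Applying this to both $Z$ and $R_-$ gives $R_--Z\in\mcr N_0(E_+)$.

(b) Every $\Delta\in\mcr N_0(E_+)$ is supported on the finite-dimensional space $F(E_+)\ominus E_+$.
On this space, the eigenvalues of $R_-$ lie in $(0,1)$.
Hence $Z=R_--t\Delta$ satisfies \eqref{Z} for small $|t|$.

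(c) With $J=Q_1-Q_2$, we have $JRJ=-R$.
Thus $R=R_+-JR_+J$. \qed

\subsection{Proof of Proposition~\ref{p2}}

(a) Let the columns of the $N\times n$ matrix $U$, with row blocks $U_p$, form a basis of $E^\perp$.
Then
\[
\mcr N(E)=\{U\Gamma U^\top:\Gamma=\Gamma^\top,\ U_p\Gamma U_p^\top=0\text{ for all }p\}.
\]
The equations say that the quadratic form $\Gamma$ vanishes on the row space of each $U_p$.
They form a linear system whose coefficients are real polynomials in $U$.
Its rank is maximal outside a proper algebraic set, and the maximal rank is the same over $\mathbb R$ and $\mathbb C$.
Since the row spaces are generic for generic $U$, the minimal nullity is $h(n)$.

(b) Let the columns of a generic $N\times K$ matrix $U$ now form a basis of $E$.
Since $K\ge\max_pd_p$, we have $F(E)=\HH$.
The isomorphism $U^\top:E\to\mathbb R^K$ maps $\Pi_E\HH_p$ onto the row space of $U_p$.
Three generic subspaces of $\mathbb R^K$ with dimensions $d_p$ intersect in dimension $(N-2K)_+=(n-K)_+$.
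The assertion follows from Lemma~\ref{l1} and (a).

(c) For $n\ge2d$, this is \eqref{ccg}.
In particular, $h(2d)=0$, because $\binom{2d+1}2\le4\binom{d+1}2$.
Enlarging $E$ can only shrink $\mcr N(E)$, so $h$ is nondecreasing by (a).
Both sides of the formula therefore vanish for $n\le2d$. \qed

\end{document}
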